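# Sampling Lower Bounds for 2-Stage Stochastic Scheduling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shmoys and Sozio gave a $(2+\epsilon)$-approximation algorithm for deciding which of $n$ jobs to defer before a random single-machine scheduling instance is revealed. For constant $\epsilon$ and a constant inflation factor $\lambda$, it draws only $O(\log n)$ samples. We study how far the guarantee can be improved with so little data. Our lower bounds hold against unlimited computation. They use the fact that, in this model, the intervals available to a job may depend on the scenario.

For *rigid* jobs, which have at most one available interval in each scenario, there is a threshold at $4/3$. A polynomial-time algorithm attains ratio $4/3+\epsilon$ in expectation from $O(\lambda/\epsilon^2)$ samples, whereas for $\lambda\ge4$ every fixed ratio below $4/3$ requires $\Omega(\lambda\log n)$ samples. For $\lambda\geq 9$, no polylogarithmic number of samples gives a fixed ratio below $14/13$.

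For constant $\epsilon$ and $\lambda$, the number of samples needed for ratio $1+\epsilon$ with rigid jobs equals, up to changes in the constants, the largest message length of a constant-query locally decodable code of block length $\Theta(n)$. In particular, it is sublinear in $n$. If each job may instead choose among three listed intervals, then $n/\mathrm{polylog}\,n$ samples are necessary for some fixed $\epsilon>0$, already when $\lambda=2$.

## 1 Introduction

The owner of a machine has $n$ potential jobs. Today, each job can be passed to someone else for a small, certain profit. Tomorrow, a random scenario reveals when each job could run and what it would pay, and the owner schedules a most profitable subset of the jobs that were retained. No job ever pays more than $\lambda$ times its deferral profit. The distribution is available only as a black box that returns independent samples. How many samples does the owner need in order to make a good decision today?

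Shmoys & Sozio [16] introduced this problem. They showed that $O(\lambda^2\epsilon^{-2}\log(n/\gamma))$ samples yield a $(2+\epsilon)$-approximation with probability $1-\gamma$, which matches the guarantee of Bar-Noy, Bar-Yehuda, Freund, Naor, & Schieber [3] for the deterministic problem. Their sample is remarkably small. The general analyses of sample average approximation, by Kleywegt, Shapiro, & Homem-de-Mello [14] and by Charikar, Chekuri, & Pál [6], take a union bound over first-stage decisions, and here that costs a factor of $n$.

Earlier lower bounds do not tell us whether better ratios need larger samples. Shmoys & Swamy [17] showed that dependence on $\lambda$ is unavoidable for black box covering problems. Cheng, Zheng, Molinaro, & Basu [8] proved a bound linear in the dimension for Lipschitz objectives over a box. However, each of their hard samples puts all its weight on one coordinate, which in our setting corresponds to $\lambda$ of order $n$. We know of no earlier lower bound for the scheduling problem that grows with $n$ while $\lambda$ and the ratio stay fixed.

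We focus on rigid jobs, whose time windows have no slack. Their deterministic problem is solvable exactly in polynomial time. We first show that $4/3$ is the exact limit for samples of size $o(\log n)$: a constant number of samples gives $4/3+\epsilon$ (Theorem 1), and for $\lambda\ge4$ any fixed ratio below $4/3$ needs $\Omega(\lambda\log n)$ samples (Theorem 2). The same arguments show that the linear program of [16] has integrality gap exactly $4/3$ for rigid jobs.

Our main result concerns ratios close to 1. A locally decodable code, as defined by Katz & Trevisan [13], allows any message bit to be recovered from a few bits of a corrupted codeword. We show that every such code with constant parameters yields a rigid scheduling problem whose sample complexity is at least proportional to the message length. Conversely, every rigid problem with constant $\lambda$ that needs many samples yields a code (Theorem 3). Thus rigid jobs require $n^{\Omega(1)}$ samples for some constants $\epsilon,\lambda$ if and only if constant-query binary locally decodable codes of polynomial length exist.

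Efremenko's code [11] gives an explicit barrier: with $\lambda=9$, polylogarithmically many samples cannot give a fixed ratio below $14/13$ (Theorem 4). The jobs in this example have unit length, and their deterministic problem is trivial. So the lossless passage from deterministic to stochastic guarantees in [16] does not extend to exact algorithms at any comparable sample size. Finally, when a job may choose among three listed intervals, we show that the union bound is tight up to polylogarithmic factors, for small fixed $\epsilon$ and fixed $\lambda\ge 2$ (Theorem 5).

The closest earlier work is that of Briët, Dvir, & Gopi [5]. They proved that locally decodable codes are equivalent to distributions over smooth functions on the hypercube whose empirical means converge slowly in the supremum norm. We use their symmetrization argument and their conversion of average-case codes into ordinary ones. Two further things are needed here. The lower bound must be realized by a scheduling objective, and must defeat every decision rule. For the upper bound, we must estimate the optimum of an arbitrary weighted interval scheduling instance from a constant number of first-stage decisions. We do this by sampling the pushing procedure of [3], on which [16] also builds.

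Our lower bounds have two limitations. All of them let the available intervals vary with the scenario. The formulation in [16, Section 2] permits this, although the motivating example there has fixed windows. Also, Theorem 5 uses explicit lists of intervals, which need not form a time window. We do not determine the best ratio attainable from $\Theta(\log n)$ samples, and we do not claim that the ratio 2 is optimal for general jobs.

## 2 The model & an LP formulation

Each job $j\in[n]$ has a deferral profit $p_j>0$; let $P=\sum_jp_j$. A scenario $S$ gives each job a finite, possibly empty, set of *instances*. Each instance of $j$ is a half-open time interval with a profit in $[0,\lambda p_j]$, where $\lambda\ge1$. For a set $R$ of retained jobs, let $f_S(R)$ be the largest profit of a collection of disjoint instances of distinct jobs in $R$. The objective is
$$F(R)=\sum_{j\notin R}p_j+\mathbb E_S f_S(R).$$
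Its maximum satisfies $P\le \mathrm{OPT}\le\lambda P$.

A *rule* knows $\lambda$ and the deferral profits, draws $N$ independent scenarios, and outputs $R$, possibly using randomness. It has *ratio* $\rho$ if $\mathbb E F(R)\ge \mathrm{OPT}/\rho$. A $\rho$-approximation with probability $1-\gamma$ has ratio $\rho/(1-\gamma)$, so our lower bounds also apply to guarantees of that form with small $\gamma$. In each lower bound, we choose the distribution at random from a family that the rule may know, and compare the averages of $F(R)$ and OPT.

An input is *rigid* if each job has at most one instance in each scenario. It is *unit* if, moreover, each instance is a *slot* $[t,t+1)$ with $t$ an integer. Let $\mathsf N_{\rm all}(n,\lambda,\rho)$ be the least $N$ for which some rule has ratio $\rho$ on all inputs with at most $n$ jobs. Define $\mathsf N_{\rm rig}$ and $\mathsf N_{\rm unit}$ likewise.

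*Sample average approximation* outputs a maximizer $\hat R$ of the empirical objective $\hat F$. Since $\mathbb E\hat F(\hat R)\ge\mathrm{OPT}$,
$$\mathrm{OPT}-\mathbb E F(\hat R)\le \mathbb E\max_R\big(\hat F(R)-F(R)\big).\tag{1}$$
Hoeffding's maximal inequality bounds the right side by $\lambda P\sqrt{n/N}$. Hence $\mathsf N_{\rm all}(n,\lambda,1+\epsilon)=O(\lambda^2n/\epsilon^2)$ for $\epsilon\le1$.

In a rigid scenario, write $I_j=[s_j,e_j)$ and $w_j$ for the interval and profit of job $j$. If $j$ has no instance, set $I_j=\emptyset$ and $w_j=0$. For $z\in[0,1]^n$, with $t$ ranging over the start times, LP duality gives
$$\begin{aligned}\varphi_S(z)&:=\max\Big\{\sum_jw_jy_j:\ 0\le y\le z,\ \sum_{j:\,t\in I_j}y_j\le1\ \ \forall t\Big\}\\&=\min\Big\{\sum_jz_ju_j+\sum_tv_t:\ u,v\ge0,\ u_j+\sum_{t\in I_j}v_t\ge w_j\ \ \forall j\Big\}.\end{aligned}\tag{2}$$
The relaxation of [16] maximizes the concave function
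$$\Phi(z)=\sum_jp_j(1-z_j)+\mathbb E_S\varphi_S(z).$$
Its maximum $\Phi^*$ is at least OPT.

## 3 An algorithm for rigid jobs

The algorithm maximizes $\Phi$ by online gradient ascent [20], and then rounds. Round $\lambda$ up to an integer, fix a positive integer $r$, and set $N=\lambda r^2$ and $\beta=1/(\lambda r)$.

**Algorithm 1** (first stage)

1. Set $z^1=0$.
2. For $i=1,\dots,N$, draw a scenario $S_i$ and find an optimal dual solution $(u^i,v^i)$ of (2) at $z^i$ with $u^i_j\le w_j$ for all $j$. Put $h^i_j=u^i_j/p_j-1$, and let $z^{i+1}_j$ be the point of $[0,1]$ nearest to $z^i_j+\beta h^i_j$.
3. Let $\bar z=\frac1N\sum_{i=1}^N z^i$. Retain each job $j$ independently with probability $(1+3\bar z_j)/4$.

The second stage is solved exactly. The rounding analysis combines a shift of the LP probabilities, as in Ageev & Sviridenko [1], with calibrated acceptance probabilities, as in Alaei [2].

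**Lemma 1.** *For a rigid input and $z\in[0,1]^n$, let $R$ contain each job $j$ independently with probability $(1+3z_j)/4$. Then $\mathbb EF(R)\ge\frac34\Phi(z)$.*

*Proof.* Job $j$ is deferred with probability $\frac34(1-z_j)$. It remains to show that $\mathbb E f_S(R)\ge\frac34\varphi_S(z)$ for each $S$. Let $y$ be optimal in (2), and scan the jobs by start time. We schedule each job $j$ with probability exactly $\frac34y_j$, without looking at later jobs.

Suppose this has been done for the jobs before $j$. The machine is then free at time $s_j$ with probability at least $1-\frac34(1-y_j)=(1+3y_j)/4$. This event is independent of whether $j\in R$. So both events hold with probability at least $(1+3y_j)^2/16$, which is at least $\frac34y_j$ because $(1-3y_j)^2\ge0$. When both hold, we schedule $j$ with the conditional probability that makes the total $\frac34y_j$. ∎

**Theorem 1.** *On rigid inputs, Algorithm 1 satisfies $\mathbb EF(R)\ge\frac34(1-3/r)\,\Phi^*$. Hence, for $0<\epsilon\le1$, ratio $4/3+\epsilon$ is attainable from $O(\lambda/\epsilon^2)$ samples, in time polynomial in the size of the input and the samples.*

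*Proof.* For every $z\in[0,1]^n$,
$$(z^{i+1}_j-z_j)^2\le(z^i_j-z_j)^2-2\beta h^i_j(z_j-z^i_j)+\beta^2(h^i_j)^2.$$
Let $U=\sum_{i,j}u^i_j$, and note that $p_j(h^i_j)^2\le p_j+\lambda u^i_j$. Multiplying by $p_j/(2\beta)$ and summing, we obtain
$$\sum_{i,j}(u^i_j-p_j)(z_j-z^i_j)\le\Delta:=\frac P{2\beta}+\frac\beta2(NP+\lambda U).\tag{3}$$

First take $z$ to be the all-ones vector. By (2), $\sum_ju^i_jz^i_j\le\varphi_{S_i}(z^i)$. Since $S_i$ is independent of $z^i$, inequality (3) gives $\mathbb EU\le\mathbb E\Delta+N\Phi^*$. Substitute this into the definition of $\Delta$, and use $\beta\lambda\le1$ and $P\le\Phi^*$. We get
$$\mathbb E\Delta\le\Phi^*/\beta+2\beta\lambda N\Phi^*=3N\Phi^*/r.$$

Next take $z$ to be a maximizer of $\Phi$. By (2), $\varphi_{S_i}(z)-\varphi_{S_i}(z^i)\le\sum_ju^i_j(z_j-z^i_j)$. Hence (3) gives $\sum_i(\Phi^*-\mathbb E\Phi(z^i))\le\mathbb E\Delta$. Concavity yields $\mathbb E\Phi(\bar z)\ge(1-3/r)\Phi^*$, and Lemma 1 completes the proof. ∎

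## 4 A matching lower bound

The rounding analysis is tight at $y_j=z_j=1/3$. This suggests studying a *chain* of $L$ jobs in which the $t$-th job occupies $[t,t+3)$. Retaining every third job keeps the machine busy. A randomly placed set does much worse.

**Lemma 2.** *Retain a uniformly random set of exactly $gL$ jobs of a chain. The maximum number of disjoint retained jobs has expectation at most $gL/(1+2g)+\sqrt L$.*

*Proof.* Let $X_t$ indicate that job $t$ is retained. The left-to-right greedy schedule is optimal, and its indicators satisfy $Y_t=X_t(1-Y_{t-1}-Y_{t-2})$, where $Y_0=Y_{-1}=0$.

Given $X_1,\dots,X_{t-1}$, the conditional expectation of $X_t$ is the average of $X_t,\dots,X_L$. This average has mean $g$ and variance at most $1/(4(L-t+1))$. Therefore
$$\mathbb EY_t\le g(1-\mathbb EY_{t-1}-\mathbb EY_{t-2})+\frac1{2\sqrt{L-t+1}}.$$
Let $Y=\sum_tY_t$. Since $\sum_t(Y_{t-1}+Y_{t-2})\ge2Y-2$, summing gives $(1+2g)\mathbb EY\le gL+2g+\sqrt L$. This implies the claim. ∎

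We now hide the set of every third job behind a linear function. Let $L$ be a multiple of 3. The jobs are the triples $(x,c,\ell)\in\mathbb F_3^d\times\mathbb F_3\times[L]$, so $n=L3^{d+1}$. We call $\ell$ the *layer* of the job. All deferral profits are 1, and a hidden vector $a\in\mathbb F_3^d$ is chosen uniformly.

With probability $1-4/\lambda$, the scenario is empty. Otherwise, draw a uniform permutation $\pi$ of $[L]$ and independent uniform vectors $u_1,\dots,u_L\in\mathbb F_3^d$, and put $b_t=\langle a,u_t\rangle$. For each pair $(x,c)$, place a chain in its own stretch of time. Its $t$-th job is
$$(x+u_t,\ c+b_t+t,\ \pi(t)),$$
with profit $\lambda$. Every job occurs exactly once.

**Theorem 2.** *For each $\epsilon\in(0,1/3)$ there is a $c_\epsilon>0$ such that $\mathsf N_{\rm rig}(n,\lambda,4/3-\epsilon)\ge c_\epsilon\lambda\log n$ for all $\lambda\ge4$ and all sufficiently large $n$.*

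*Proof.* The set $\{(x,c,\ell):c=\langle a,x\rangle\}$ contains the $t$-th job of chain $(x,c)$ exactly when $t\equiv\langle a,x\rangle-c\pmod 3$. Thus $\mathrm{OPT}\ge\frac23n+\frac43n=2n$.

For a nonempty scenario $S$, put $G(R,S)=n-|R|+4f_S(R)/\lambda$, which lies in $[0,4n]$. Then $F(R)$ is the expectation of $G(R,S)$ over nonempty scenarios.

Define a *null* scenario in the same way as a nonempty one, but with $b_1,\dots,b_L$ uniform and independent of everything else. In a null scenario, any fixed chain consists of one uniform job from each layer, chosen independently and placed in random order. For fixed $R$, the retention indicators along the chain are therefore exchangeable. Condition on their sum being $gL$. By Lemma 2, the expected contribution of the chain to $G$ is at most
$$L\Big(1-g+\frac{4g}{1+2g}\Big)+4\sqrt L=L\Big(\frac32-\frac{(1-2g)^2}{2(1+2g)}\Big)+4\sqrt L.$$
Hence, for every $R$,
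$$\mathbb E_{\rm null}\,G(R,S)\le n\big(3/2+4/\sqrt L\big).\tag{4}$$

Suppose a rule draws $N\le\epsilon\lambda d/(96L)$ samples. Reveal to it the data $(\pi,u_t,b_t)$ of each nonempty sample, and let $V$ be the span of all revealed vectors. Then $\mathbb E\dim V\le4NL/\lambda$, so $\dim V\le d/2$ except with probability $\epsilon/12$.

Now draw a fresh nonempty scenario. If $\dim V\le d/2$, its vectors $u_1,\dots,u_L$ are linearly independent modulo $V$ except with probability $3^{L-d/2}$. When they are independent, its values $b_1,\dots,b_L$ are jointly uniform, conditioned on the revealed data and on $\pi,u_1,\dots,u_L$. When they are not, replace these values by fresh uniform ones. The result is a null scenario independent of the rule's output. By (4),
$$\mathbb EF(R)\le n\big(3/2+4/\sqrt L+\epsilon/3+4\cdot3^{L-d/2}\big).$$

Fix $L\ge144/\epsilon^2$. For large $d$, the right side is at most $(3/2+\epsilon)n$, which is less than $2n/(4/3-\epsilon)$. Given a bound $n$ on the number of jobs, we take the largest admissible $d$, which is $\Omega(\log n)$. ∎

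If null scenarios replace the nonempty ones, then $z\equiv1/3$ has LP value $2n$, while (4) bounds OPT. Together with Lemma 1, this shows that the integrality gap for rigid inputs is exactly $4/3$.

## 5 An equivalence with locally decodable codes

A map $C:\{0,1\}^k\to\{0,1\}^m$ is a *$(q,\delta,\eta)$-locally decodable code*, where $\delta,\eta\in(0,1/2]$, if each $i\in[k]$ has a randomized decoder with the following property. Given any word within Hamming distance $\delta m$ of a codeword $C(\sigma)$, it reads at most $q$ positions nonadaptively and outputs $\sigma_i$ with probability at least $1/2+\eta$. Let $K_{q,\delta,\eta}(m)\ge1$ be the largest message length of such a code with block length at most $m$.

We use the following result.

**Lemma 3** ([5, Lemma 1.11]). *Let $C:\{0,1\}^k\to\{0,1\}^m$. Suppose each $i$ has a nonadaptive $q$-query decoder that reads any given position with probability at most $c/m$. Suppose that, for uniform $\sigma$ and $i$, decoder $i$ recovers $\sigma_i$ from $C(\sigma)$ with probability at least $1/2+\eta$. Then there is a $(q,\Omega(\eta/c),\Omega(\eta))$-locally decodable code with block length $m$ and message length $\Omega(\eta^2k/\log(1/\eta))$.*

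To turn codes into scheduling problems, we must make a first-stage decision behave like a binary word. Call an input *grouped* if it has the following form. All deferral profits are 1, all instance profits are at most 2, and the jobs are partitioned into groups of size one or two. With probability $1/2$, each group receives its own slot, which is the only instance of each of its members and has profit 2. Otherwise a *test scenario* is drawn from some distribution.

**Lemma 4.** *In a grouped input, any set $R$ can be changed into one with exactly one job from each group, without decreasing $F$ and without knowing the distribution of test scenarios.*

*Proof.* Retaining a job from an unrepresented group costs 1 and gains at least $\frac12\cdot2$. Deferring one of two retained members of a group gains 1. It loses at most 2, and only in test scenarios. ∎

For all sets of this form, $F(R)$ equals $n$ plus half the expected profit in a test scenario.

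To turn scheduling problems into codes, we need a decoder. The next lemma supplies it. Note that its query bound is independent of $n$ and of the spread of the profits.

**Lemma 5.** *Let $1/\tau\ge2$ be an integer. There is a $q=q(\tau)$ such that, for every rigid scenario $S$ and every positive $W\ge\sum_jw_j$, some randomized procedure does the following for every $R$. It reads at most $q$ bits of the indicator vector $x$ of $R$, nonadaptively. It reads bit $j$ with probability at most $qw_j/W$. It outputs a number in $[0,1]$ whose expectation is within $4\tau$ of $f_S(R)/W$.*

*Proof.* Discard the jobs of profit zero, and number the others by end time. Write $i\prec j$ if $i<j$ and $I_i\cap I_j\ne\emptyset$. If $i\preceq j$, then $e_i\in(s_j,e_j]$. So the sets $\{i:i\preceq j\}$ are disjoint as $j$ ranges over any feasible schedule. We make three rounds of deletions, none depending on $R$. Each reduces $f_S(R)$ by at most $\tau W$.

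*Round 1.* Delete every $j$ with $\sum_{i\prec j}w_i>w_j/\tau$. By the disjointness just noted, such jobs contribute at most $\tau W$ to any schedule.

*Round 2.* Among the survivors, $\sum_iw_i\,|\{j:i\prec j\}|\le W/\tau$. Delete every $i$ with more than $\tau^{-2}$ successors $j\succ i$. These jobs have total profit at most $\tau W$. Among the intervals containing a given point, the first precedes all the others. So each point now lies in at most $D=\tau^{-2}+1$ intervals.

*Round 3.* We claim, for any positive integer $L$, that deleting profit at most $3DW/L$ leaves an intersection graph whose simple paths have fewer than $L^D$ vertices. (Dvořák & Sereni [10] prove statements of this kind for graphs of bounded treewidth.) We use induction on $D$, the case $D=0$ being trivial.

Let $Q_1,Q_2,\dots$ be a smallest subfamily with the same union as the whole family, listed from left to right. No interval meets both $Q_a$ and $Q_b$ with $b\ge a+3$, since it could then replace the members between them. So each interval meets at most three members. For some residue modulo $L$, the intervals meeting a member whose index has that residue have total profit at most $3W/L$. Delete them.

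Each remaining component contains at most $L-1$ of the $Q_a$. The remaining intervals other than the $Q_a$ cover each point at most $D-1$ times, and we apply induction to them. A path now has at most $(L-1)+L(L^{D-1}-1)<L^D$ vertices. This proves the claim. We take $L=3D/\tau$ and put $H=L^D$.

*A formula for the optimum.* On the surviving jobs, define
$$a_j=x_j\max\Big\{0,\ 1-\sum_{i\prec j}\frac{w_i}{w_j}a_i\Big\}\in[0,1].\tag{5}$$
This is the pushing procedure of [3] for rigid jobs. The best schedule of retained survivors has profit $\sum_jw_ja_j$. Indeed, each retained $j$ has $w_j\le\sum_{i\preceq j}w_ia_i$, so disjointness gives the upper bound.

For the lower bound, scan the jobs with $a_j>0$ in decreasing order, and select each one that conflicts with no earlier selection. Each selected $j$ has $w_j=\sum_{i\preceq j}w_ia_i$. Each $i$ with $a_i>0$ satisfies $i\preceq j$ for some selected $j$.

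*The estimator.* To estimate $a_j$, read $x_j$ and make $r$ independent draws. Each draw equals $i\prec j$ with probability $\tau w_i/w_j$, and is otherwise blank. Round 1 ensures that these probabilities sum to at most 1. Estimate $a_i$ recursively for each nonblank draw, count blanks as 0, and let $Z$ be the average of the $r$ values. Return $x_j\max\{0,1-Z/\tau\}$.

The recursion has at most $H$ levels, and its shape does not depend on $x$. If all recursive estimates have expected absolute error at most $\theta$, then by (5) the returned value has expected absolute error at most $(\theta+r^{-1/2})/\tau$. So every estimate has expected error at most $H\tau^{-H}r^{-1/2}$. Choose $r=r(\tau)$ to make this at most $\tau$.

The procedure picks a survivor $j$ with probability $w_j/W$ and outputs an estimate of $a_j$. With the remaining probability it outputs 0. Its expectation is within $\tau+3\tau$ of $f_S(R)/W$.

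Finally, suppose that at some level the expected number of calls to each $j$ is at most $cw_j/W$. By Round 2, the expected number of calls to $i$ at the next level is at most
$$\sum_{j\succ i}\frac{cw_j}W\cdot\frac{r\tau w_i}{w_j}\le\frac r\tau\cdot\frac{cw_i}W.$$
Thus $q=(r/\tau)^H$ satisfies both query bounds. ∎

**Theorem 3.**

*(a) For all $q,\delta,\eta$, put $\epsilon=\delta\eta/(q2^{q+3})$. Then for every $m$,*
$$\mathsf N_{\rm unit}(2m,2,1+\epsilon)\ge\eta\,K_{q,\delta,\eta}(m).$$

*(b) For all $\epsilon\in(0,1]$ and $\lambda\ge1$ there are $q,\delta,\eta$ and $c$ such that for every $n$,*
$$\mathsf N_{\rm rig}(n,\lambda,1+\epsilon)\le c\,K_{q,\delta,\eta}(2n).$$
*Sample average approximation attains this bound.*

*Proof.* (a) Let $C$ be a code with message length $k=K_{q,\delta,\eta}(m)$. We may assume that its block length is $m$. Let $\sigma$ be a uniform hidden message.

We first extract disjoint decoding sets, following [13]. Call a set $e\subseteq[m]$ of size at most $q$ *good for $i$* if some function $d_{i,e}:\{0,1\}^e\to\{0,1\}$ has $\Pr[d_{i,e}(C(\sigma)_e)=\sigma_i]\ge1/2+\eta$. Good sets are nonempty.

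A maximal family of disjoint good sets covers more than $\delta m$ positions. Otherwise, we could set all covered positions to zero, run decoder $i$, and fix its best random choices. The uncovered positions that it reads would form another good set. Hence each $i$ has a family $M_i$ of exactly $\mu=\lceil\delta m/q\rceil$ disjoint good sets.

Build a grouped input with a group $\{(v,0),(v,1)\}$ for each $v\in[m]$. A test scenario picks a uniform index $i$. For each $e\in M_i$, it picks a word $a\in\{0,1\}^e$, giving each word probability $2^{-q}$ and picking nothing with the remaining probability. If $d_{i,e}(a)\ne\sigma_i$, it opens a new slot and offers it, at profit 2, to the jobs $(v,1-a_v)$ with $v\in e$. The sets in $M_i$ are disjoint, so this is a unit input.

By Lemma 4, we may assume that the rule outputs $R_\xi=\{(v,\xi_v):v\in[m]\}$ for some $\xi\in\{0,1\}^m$. An open slot stays empty exactly when $\xi_e=a$. Therefore
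$$F(R_\xi)=B_\sigma-2^{-q}\mu\,\mathrm{err}(\xi,\sigma).$$
Here $B_\sigma$ does not depend on $\xi$, and $\mathrm{err}(\xi,\sigma)$ is the fraction of pairs $(i,e)$, $e\in M_i$, with $d_{i,e}(\xi_e)\ne\sigma_i$.

The word $\xi=C(\sigma)$ has expected error at most $1/2-\eta$. Now suppose the rule draws $N\le\eta k$ samples. A test scenario with index $i$ depends on $\sigma$ only through $\sigma_i$. Conditioned on the samples and their indices, every unsampled bit of $\sigma$ is thus uniform. So the rule's expected error is at least $(1-\eta)/2$, and its expected loss is at least $2^{-q-1}\mu\eta\ge4\epsilon m$. Since $\mathrm{OPT}\le4m$, a rule with ratio $1+\epsilon$ would lose less.

(b) Suppose sample average approximation with $N$ samples fails to have ratio $1+\epsilon$ on some rigid input. Then the left side of (1) exceeds $\epsilon P/2$. By the symmetrization inequality, the right side is at most
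$$2\,\mathbb E\max_R\frac1N\sum_{i=1}^N\sigma_if_{S_i}(R),$$
where $\sigma$ is uniform in $\{-1,1\}^N$. Put $W=\lambda P$. There are then fixed scenarios $S_1,\dots,S_N$ with
$$\mathbb E_\sigma\max_R\frac1N\sum_i\sigma_i\frac{f_{S_i}(R)}W\ge\frac\epsilon{4\lambda}.\tag{6}$$

Encode $\sigma$ by the indicator vector of a maximizer in (6), with bit $j$ repeated $\lceil np_j/P\rceil$ times. Pad this word to length $2n$.

Decoder $i$ runs the procedure of Lemma 5 for $S_i$, with $1/\tau=\lceil32\lambda/\epsilon\rceil$, reading one random copy of each bit that it needs. On obtaining the number $y$, it answers $+1$ with probability $(1+y)/2$ and $-1$ otherwise. Since $w_j/W\le p_j/P$, each position is read with probability at most $q/n$. By (6), the average success probability is at least
$$\frac12+\frac12\Big(\frac\epsilon{4\lambda}-4\tau\Big)\ge\frac12+\frac\epsilon{16\lambda}.$$
Lemma 3 gives $N=O(K_{q,\delta,\eta}(2n))$, where all constants depend only on $\epsilon$ and $\lambda$. Every larger sample size therefore succeeds. ∎

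Bounds for codes now translate directly. For fixed $q\ge2$, $\delta$ and $\eta$, Katz & Trevisan [13] proved that $K_{q,\delta,\eta}(m)=O(m^{1-1/q})$. A recent preprint [21, Theorem 25(c)] constructs binary three-query codes with constant $\delta,\eta$ and block length $2^{2^{O((\log\log k)^2)}}$. It is used only for the first inequality below.

**Corollary 1.** *For each sufficiently small fixed $\epsilon>0$ and each fixed $\lambda\ge2$, there is a $\kappa>0$ such that*
$$2^{2^{\Omega(\sqrt{\log\log n})}}\le\mathsf N_{\rm unit}(n,\lambda,1+\epsilon)\le\mathsf N_{\rm rig}(n,\lambda,1+\epsilon)=O(n^{1-\kappa}).$$

## 6 An explicit barrier for polylogarithmic samples

The gap in Theorem 3(a) is small. We obtain a larger one from the structure of Efremenko's code. Let $\mathbb F=\mathbb F_{512}$. Efremenko [11] (see also [7, Section 2]) gives a generator $\omega$ of $\mathbb F^*$ and a polynomial $\Gamma(X)=\sum_{l=1}^3\alpha_lX^{b_l}$, with $\alpha_l\in\mathbb F^*$, that have the following property. For all large $h$, there are $k=\exp(\Omega(\log^2h/\log\log h))$ vectors $u_1,\dots,u_k\in\mathbb Z_{511}^h$ such that $\Gamma(\omega^{\langle u_i,u_{i'}\rangle})$ is 1 if $i=i'$ and 0 otherwise.

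For a uniform hidden $\sigma\in\mathbb F^k$, put $g(x)=\sum_i\sigma_i\omega^{\langle u_i,x\rangle}$. Then
$$\sum_{l=1}^3\alpha_l\,g(x+b_lu_i)=\sigma_i\omega^{\langle u_i,x\rangle}.\tag{7}$$
Let $V=\{1,2,3\}\times\mathbb Z_{511}^h\times\mathbb F^*$. Define $\xi^*\in\{0,1\}^V$ by $\xi^*_{l,x,\beta}=\mathrm{Tr}(\beta g(x))$, where Tr is the trace to $\mathbb F_2$.

For each $i$, the $T=511^{h+1}$ triples $\{(l,\,x+b_lu_i,\,\alpha_l\beta):l=1,2,3\}$, indexed by $(x,\beta)$, partition $V$. By (7), the parity of $\xi^*$ on such a triple is $\mathrm{Tr}(\beta\sigma_i\omega^{\langle u_i,x\rangle})$. This parity depends on $\sigma$ only through $\sigma_i$, and is a uniform bit when $\sigma_i$ is uniform.

There are jobs $(v,0)$ and $(v,1)$ for each $v\in V$. Deferral profits are 1 and instance profits are 9. With probability $1/9$, the two jobs of each $v$ share a slot of their own. Otherwise, pick a uniform index $i$. For each triple $e$ of its partition, pick a uniform $a\in\{0,1\}^e$ with the same parity as $\xi^*_e$, and offer a new slot to the three jobs $(v,a_v)$, $v\in e$. This is the familiar replacement of parity constraints by clauses [12].

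**Theorem 4.** *For every fixed $\rho\in(1,14/13)$,*
$$\mathsf N_{\rm unit}(n,9,\rho)\ge\exp\Big(\Omega\Big(\frac{(\log\log n)^2}{\log\log\log n}\Big)\Big).$$
*In particular, no polylogarithmic number of samples suffices.*

*Proof.* Two 3-bit words of equal parity agree in some position. So $\{(v,\xi^*_v):v\in V\}$ fills every slot, and $\mathrm{OPT}\ge3T+3T+8T=14T$.

Condition on the samples, their indices and the output $R$. Let $t_v\in\{0,1,2\}$ be the number of retained jobs of $v$. From deferral and the first type of scenario, $v$ earns $2-t_v+\min\{t_v,1\}$. This is 1 if $t_v=2$, and 2 otherwise.

For an index $i$, credit each of its triples with the earnings of its three members, plus 8 times the conditional probability that its slot is filled when $i$ is picked. The conditional expectation of $F(R)$ is the total credit, averaged over $i$. No triple has credit above 14.

If $i$ was not sampled, then the word $a$ of each of its triples is uniform on $\{0,1\}^3$. A triple with some $t_v=2$ has credit at most $5+8=13$. Any other triple has credit at most $6+8\cdot\frac78=13$. Hence $\mathbb EF(R)\le(13+N/k)T$, and ratio $\rho$ requires $N\ge(14/\rho-13)k$. There are $6\cdot511^{h+1}$ jobs, so we may take $h=\Theta(\log n)$. ∎

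## 7 A nearly linear lower bound for jobs with three instances

When jobs have a choice of instances, the second-stage schedule can encode a proof about the first-stage decision. This lets us replace locally decodable codes by ordinary codes. We use two known results.

First, Spielman [19] gives a constant $\delta>0$ and systematic codes $C:\{0,1\}^k\to\{0,1\}^m$ with $m=O(k)$, distance at least $4\delta m$, and encoding circuits of size $O(k)$.

Second, we use the short assignment testers of Dinur [9], which build on Ben-Sasson & Sudan [4]. Writing their constant-size constraints as clauses gives the following statement. For each $\delta>0$ there is a $c>0$ such that every circuit of size $s\ge m$, accepting a nonempty set $A\subseteq\{0,1\}^m$, has an associated 3CNF formula in the inputs $x$ and auxiliary variables, with at most $s\,\mathrm{polylog}\,s$ clauses. Every $x\in A$ extends to a satisfying assignment. If $x$ has distance more than $\delta m$ from $A$, every extension violates at least a fraction $c$ of the clauses.

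**Lemma 6.** *There are constants $D$ and $c'>0$ such that, for all large $k$, there are $M\le k\,\mathrm{polylog}\,k$ and formulas $\psi_{i,b}$, $i\in[k]$, $b\in\{0,1\}$, as follows. Each has $O(M)$ clauses of size at most three, at most $D$ occurrences of each variable, and distinguished variables $y_1,\dots,y_M$. For $\xi\in\{0,1\}^M$, let $\ell_{i,b}(\xi)$ be the minimum, over all assignments, of the number of violated clauses of $\psi_{i,b}$ plus $|\{u:y_u\ne\xi_u\}|$. Then:*

*(i) for each $\sigma\in\{0,1\}^k$, some $\xi$ has $\ell_{i,\sigma_i}(\xi)=0$ for all $i$;*

*(ii) $\ell_{i,0}(\xi)+\ell_{i,1}(\xi)\ge c'M$ for all $i$ and $\xi$.*

*Proof.* The set $A_{i,b}=\{C(\sigma):\sigma_i=b\}$ is recognized by a circuit of size $O(k)$, which checks bit $i$, re-encodes the message bits and compares. Take the formula associated with this circuit. Let $M\le k\,\mathrm{polylog}\,k$ be a multiple of $m$ that bounds the number of clauses in all these formulas. Repeat each list of clauses until it has between $M/2$ and $M$ members.

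Assign $M/m$ of the new variables $y_u$ to each input $x_v$, and add two clauses expressing $y_u=x_v$ for each of them. Property (i) holds when $\xi$ is $C(\sigma)$ with its bits repeated accordingly.

For (ii), take optimal assignments for $b=0,1$, with input parts $x^0,x^1$. If some $x^b$ has distance more than $\delta m$ from $A_{i,b}$, its cost is at least $cM/2$. Otherwise, $x^0$ and $x^1$ differ in at least $2\delta m$ positions $v$. For each $u$ assigned to such a position, $\xi_u$ differs from one of $x^0_v,x^1_v$, and that assignment pays at least 1 on account of $u$. The total is then at least $2\delta M$.

Finally, apply the expander replacement of Papadimitriou & Yannakakis [15] to every variable other than the $y_u$. That is, use one copy per occurrence, and join the copies by equalities along a bounded-degree graph of edge expansion at least 1. Setting all copies to their majority value never increases the cost. Hence the functions $\ell_{i,b}$ are unchanged. ∎

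**Theorem 5.** *There is a constant $\epsilon>0$ such that $\mathsf N_{\rm all}(n,2,1+\epsilon)\ge n/(\log n)^{O(1)}$. This holds even if all deferral profits are 1 and each job has at most three instances in each scenario.*

*Proof.* Build a grouped input with a pair $\{(u,0),(u,1)\}$ for each $u\in[M]$, and a pool of $O(M)$ singleton groups. Thus $n=\Theta(M)$. Let $\sigma\in\{0,1\}^k$ be uniform and hidden. A test scenario picks a uniform index $i$ and represents $\psi_{i,\sigma_i}$, in the spirit of the reduction of Spieksma [18].

Each variable $y$ receives two intervals $J_y^0,J_y^1$ of length $D+1$, and all these intervals are disjoint. Put $\theta=2/(D+1)$. The instances are as follows.

- Each variable $y$ uses a pool job with instances $J_y^0$ and $J_y^1$, of profit 2.
- Each clause uses a pool job. For each of its literals "$y=a$", this job has a private slot inside $J_y^a$, of profit $\theta$.
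- Job $(u,a)$ has a private slot inside $J_{y_u}^a$, of profit $\theta$.

Unused pool jobs have no instances.

By Lemma 4, we may assume that the rule outputs a set $R_\xi$ consisting of the pool and the jobs $(u,\xi_u)$. Some optimal schedule runs every variable job, since inserting one displaces profit at most $(D+1)\theta=2$. Interpret such a schedule as setting $y=a$ when the job of $y$ leaves $J_y^a$ free. A clause job then fits exactly when its clause is satisfied, and $(u,\xi_u)$ fits exactly when $y_u=\xi_u$. Consequently,
$$F(R_\xi)=B_\sigma-\frac\theta{2k}\sum_{i=1}^k\ell_{i,\sigma_i}(\xi),$$
where $B_\sigma$ does not depend on $\xi$. By Lemma 6(i), $\mathrm{OPT}=B_\sigma$.

Suppose the rule draws at most $k/2$ samples. Conditioned on the samples and their indices, at least $k/2$ bits of $\sigma$ remain uniform. By Lemma 6(ii), each of them contributes at least $c'M/2$ to the expected sum. The expected loss is therefore at least $\theta c'M/8=\Omega(n)$, whereas $\mathrm{OPT}\le2n$. Since $k\ge n/(\log n)^{O(1)}$, the theorem follows. ∎

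## References

1. A. A. Ageev and M. I. Sviridenko. An 0.828-approximation algorithm for the uncapacitated facility location problem. *Discrete Applied Mathematics*, 93:149–156, 1999.
2. S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43:930–972, 2014.
3. A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48:1069–1090, 2001.
4. E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38:551–607, 2008.
5. J. Briët, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. In *Proceedings of ITCS*, 2017. Numbering as in arXiv:1609.06355.
6. M. Charikar, C. Chekuri, and M. Pál. Sampling bounds for stochastic optimization. In *Proceedings of APPROX-RANDOM*, pages 257–269, 2005.
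7. Y. M. Chee, T. Feng, S. Ling, H. Wang, and L. F. Zhang. Query-efficient locally decodable codes of subexponential length. *Computational Complexity*, 22, 2013. arXiv:1008.1617.
8. H. Cheng, Y. Zheng, M. Molinaro, and A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.
9. I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.
10. Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics*, 27(4), 2020.
11. K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 41:1694–1703, 2012.
12. J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48:798–859, 2001.
13. J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *Proceedings of STOC*, pages 80–86, 2000.
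14. A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12:479–502, 2002.
15. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.
16. D. B. Shmoys and M. Sozio. Approximation algorithms for 2-stage stochastic scheduling problems. In *Proceedings of IPCO*, 2007.
17. D. B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM*, 53:978–1012, 2006.
18. F. C. R. Spieksma. On the approximability of an interval scheduling problem. *Journal of Scheduling*, 2:215–227, 1999.
19. D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42:1723–1731, 1996.
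20. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, pages 928–936, 2003.
21. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. Preprint, arXiv:2612.15483, 2026.
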